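# Exact Learning Rates and Sparsity of Empirical Feature-based Regularization for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least square regression with an $\ell^q$-regularizer, $0<q\le1$, on the coefficients of empirical features is studied. The case $q=1$ is the algorithm of Guo and Zhou [9]. We determine its worst-case error in the reproducing kernel Hilbert space up to a constant factor, for every Mercer kernel, every marginal distribution and every regularity $r>0$. No decay of the eigenvalues is assumed. There are three consequences. First, the algorithm is minimax optimal if and only if the eigenvalues satisfy an explicit inequality, which does not involve $r$. Second, for $q=1$ it never loses more than a factor $(\log m)^{r/(2r+1)}$, and this loss occurs for some kernels. Third, every attainable accuracy is reached with essentially the fewest possible features. For eigenvalues of order $i^{-\alpha}$, the exponent $\frac{2\alpha r-1}{4\alpha(1+r)}$ of [9] improves to the minimax exponent $\frac{\alpha r}{2\alpha r+\alpha+1}$, even with a parameter chosen from the data.

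**Keywords:** learning theory, sparsity, reproducing kernel Hilbert space, $\ell^q$-regularizer, empirical features, minimax rate

## 1 Introduction

We find the *exact learning rate* of the sparse regression algorithm proposed in [9] as a variant of the kernel projection machine [2]. Earlier analyses gave upper bounds. Ours gives matching upper and lower bounds for an arbitrary kernel.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. The *integral operator* $L_Kf=\int f(x)K_x\,d\rho_X(x)$ on $\mathcal H_K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\sum_j\lambda_j\le\kappa^2$, and orthonormal eigenfunctions $\phi_j$. We suppose $\lambda_1>0$. Sums involving negative powers of eigenvalues run over the positive eigenvalues.

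Fix $r,R,\sigma>0$. Let $\mathcal P$ be the set of measures $\rho$ with marginal $\rho_X$ such that
$$f_\rho=L_K^r(g_\rho),\quad \|g_\rho\|_K\le R,\qquad \mathbb E\big(e^{u(y-f_\rho(x))}\,\big|\,x\big)\le e^{\sigma^2u^2/2}\quad\forall u\in\mathbb R.\tag{1}$$
The bounded outputs $|y|\le M$ of [9] satisfy the last condition with $\sigma=M$.

A sample $\mathbf z=\{(x_k,y_k)\}_{k=1}^m$ drawn independently from $\rho$ gives the operator $L_K^{\mathbf x}f=\frac1m\sum_kf(x_k)K_{x_k}$, with eigenvalues $\lambda_1^{\mathbf x}\ge\lambda_2^{\mathbf x}\ge\cdots$. The *empirical features* $\phi_i^{\mathbf x}$ are its eigenfunctions, chosen measurably in $\mathbf x=(x_k)$ to form an orthonormal basis of $\mathcal H_K$. For $0<q\le1$ and $\gamma>0$, the algorithm outputs $f^{\mathbf z}_\gamma=\sum_{i\le m}c^{\mathbf z}_{\gamma,i}\phi_i^{\mathbf x}$, where
$$c_\gamma^{\mathbf z}\in\arg\min_{c}\Big\{\frac1m\sum_{k=1}^m\Big(\sum_{i\le m}c_i\phi_i^{\mathbf x}(x_k)-y_k\Big)^2+\gamma\sum_{i\le m}|c_i|^q\Big\}.\tag{2}$$
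Any measurable choice of minimizer is allowed. We write $\|c\|_0$ for the number of nonzero entries of $c$.

Guo and Zhou [9, Theorem 2] treated $q=1$ under the conditions $D_1i^{-\alpha_1}\le\lambda_i\le D_2i^{-\alpha_2}$ and $\frac1{2r}<\alpha_2\le\alpha_1<(1+r)\alpha_2-\frac12$. At a fixed confidence level they proved
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K=O\Big(m^{-\frac{2\alpha_2r-1-2(\alpha_1-\alpha_2)}{4\alpha_2(1+r)}}\Big),\qquad\|c_\gamma^{\mathbf z}\|_0=O\big(m^{\frac1{2\alpha_2(1+r)}}\big).\tag{3}$$
Guo, Fan and Zhou [8] extended the scheme to concave regularizers and obtained upper bounds that improve as $q$ increases to $1$. Thresholding was combined with spectral filters in [10]. For $q=1$, scheme (2) also belongs to the generalized canonical thresholding family of Silin and Fan [15], who studied prediction errors.

For *linear* spectral algorithms, including spectral cut-off, minimax rates in $\mathcal H_K$ are known under polynomial decay [4], and more generally under two-sided bounds on $\lambda_{2i}/\lambda_i$ [5]. These results do not apply to the nonlinear scheme (2). We know of no earlier determination of its rate.

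To state our results, put $b=q/(2-q)\in(0,1]$ and, for $s>0$,
$$n(s)=\#\{j:\lambda_j>s\},\qquad W(s)=\sum_{\lambda_j>s}\frac1{\lambda_j},$$
$$G(s)=\inf_{t>0}\Big\{\sum_{\lambda_j>s}\frac{(t/\lambda_j)^b}{\lambda_j}+\sum_j\frac{e^{-(t/\lambda_j)^b}}{\lambda_j}\Big\}.$$
Since $z+e^{-z}\ge1$, we have $G\ge W$. Define
$$\mathcal E_m=\inf_{s>0}\Big\{s^{2r}+\frac{G(s)}m\Big\},\qquad\mathcal M_m=\inf_{s>0}\Big\{s^{2r}+\frac{W(s)}m\Big\}.$$
Unless stated otherwise, the integer $m_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $q,r,R,\sigma,\kappa,\lambda_1$.

**Theorem 1.** *For every $K$, $\rho_X$ and $m\ge m_0$, the following hold.*

*(a) With $\hat f$ ranging over all estimators,*
$$\inf_{\gamma>0}\sup_{\rho\in\mathcal P}\mathbb E\|f_\gamma^{\mathbf z}-f_\rho\|_K^2\asymp\mathcal E_m,\qquad\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_K^2\asymp\mathcal M_m.$$

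*(b) If $(2\mathcal E_m)^{1/(2r)}\le s<\lambda_1$, there is a $\gamma$ such that for all $\rho\in\mathcal P$,*
$$\mathbb E\|f_\gamma^{\mathbf z}-f_\rho\|_K^2\lesssim s^{2r},\qquad\mathbb E\|c_\gamma^{\mathbf z}\|_0\lesssim n(s).$$

*(c) Any estimator $\hat f=\sum_i\hat c_i\phi_i^{\mathbf x}$ with $\sup_{\mathcal P}\mathbb E\|\hat f-f_\rho\|_K^2\le R^2s^{2r}/8$ has $\sup_{\mathcal P}\mathbb E\|\hat c\|_0\ge n(s)/8$.*

The formula $\mathcal M_m$ is the random design version of a classical fact about sequence models [7], and serves as the benchmark. The next theorem compares the algorithm with it.

**Theorem 2.** *(a) The rate $\mathcal E_m$ is nonincreasing in $q$, and for $m\ge2$,*
$$\mathcal M_m\le\mathcal E_m\lesssim(\log m)^{\frac{2r}{2r+b}}\mathcal M_m.$$

*(b) We have $\sup_m\mathcal E_m/\mathcal M_m<\infty$ if and only if, for some $C\ge1$,*
$$G(Cs)\le CW(s)\qquad\forall s>0.\tag{4}$$
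*This holds whenever $W(s/2)=O(W(s))$ as $s\to0$.*

*(c) For any $1<\alpha_2<\alpha_1$ there are $K$ and $\rho_X$ with $i^{-\alpha_1}\le\lambda_i\le i^{-\alpha_2}$ and*
$$\limsup_{m\to\infty}\ (\log m)^{-\frac{2r}{2r+b}}\,\mathcal E_m/\mathcal M_m>0.$$

**Remark 1.** If $\lambda_i$ has exact order $i^{-\alpha}$, then $W(s)$ has order $s^{-1-1/\alpha}$, so $\sqrt{\mathcal E_m}$ has order $m^{-\alpha r/(2\alpha r+\alpha+1)}$. If $\lambda_i$ has exact order $\beta^{-i}$ with $\beta>1$, then $W(s)$ has order $1/s$, so $\sqrt{\mathcal E_m}$ has order $m^{-r/(2r+1)}$. In this case [9, Theorem 3] gives $\sqrt{\log m}\,m^{-r/(2r+2)}$. Both of our rates are minimax for every $q$. On any kernel, the choice of $q$ affects the rate by at most a logarithmic factor.

Bounds with confidence need only an upper estimate for the eigenvalues.

**Theorem 3.** *Let $\rho\in\mathcal P$, $m\ge3$, $0<\delta<1$ and $\ell=\log\frac5\delta$. The constants here may also depend on $D,\alpha,\beta$.*

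*(a) Suppose $\lambda_i\le Di^{-\alpha}$ with $\alpha\ge1$. Let $1\le k\le k_*:=m^{1/(2\alpha r+\alpha+1)}$ and $\gamma=k^{-\alpha}(128\sigma^2k^{-2\alpha r-1})^{1-q/2}$. With confidence $1-\delta$,*
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K\lesssim\ell^{1/q}k^{-\alpha r},\qquad\|c_\gamma^{\mathbf z}\|_0\lesssim\ell^{2/q}k.$$

*(b) Suppose $\lambda_i\le D\beta^{-i}$ with $\beta>1$. Let $s=(\frac{\log m}m)^{1/(2r+1)}$ and $\gamma=s(\frac{128\sigma^2}{ms})^{1-q/2}$. With confidence $1-\delta$,*
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K\lesssim\ell^{1/q}\Big(\frac{\log m}m\Big)^{\frac r{2r+1}},\qquad\|c_\gamma^{\mathbf z}\|_0\lesssim\ell^{2/q}\log m.$$

*(c) There is a parameter $\hat\gamma$, computed from $\mathbf z,K,q,\sigma,\delta$ alone, for which the conclusions of (a) with $k=k_*$ and of (b) hold under their respective eigenvalue assumptions.*

**Remark 2.** The assumption in (a) always holds with $\alpha=1$ and $D=\kappa^2$. For $q=1$, take $\alpha=\max\{\alpha_2,1\}$ and $k=m^{1/(2\alpha(1+r)+1)}$. Then $\gamma$ has order $m^{-1/2}$, as in [9], and *both* exponents in (3) improve strictly. For instance, when $\alpha_1=\alpha_2=2$ and $r=1$, (3) gives error $m^{-3/16}$ with $m^{1/8}$ features. Theorem 3 gives error $m^{-2/9}$ with $m^{1/9}$ features, or the optimal error $m^{-2/7}$ with $m^{1/7}$ features.

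The proofs of Theorems 1–3 are completed in Section 6.

## 2 General Analysis

We parametrize $\gamma$ by a level $t>0$ in the spectrum:
$$\gamma(t)=\Big(\frac{128\sigma^2t^b}m\Big)^{\frac1{1+b}},\qquad h_t(\lambda)^2:=\Big(\frac{\gamma(t)}\lambda\Big)^{\frac2{2-q}}=\frac{128\sigma^2}{m\lambda}\Big(\frac t\lambda\Big)^b.$$
Write $f_t=f^{\mathbf z}_{\gamma(t)}$ and $c_t=c^{\mathbf z}_{\gamma(t)}$. Let $\psi_t(\lambda)=\lambda^{-1}e^{-(t/\lambda)^b}$ and
$$B(t)=\inf_{s>0}\Big\{s^{2r}+\frac1m\sum_{\lambda_j>s}\frac{(t/\lambda_j)^b}{\lambda_j}\Big\},\qquad V(t)=\frac1m\sum_j\psi_t(\lambda_j).$$
The function $B$ is nondecreasing, $V$ is decreasing, and
$$B(Ct)\le CB(t)\quad(C\ge1),\qquad\inf_{t>0}\{B(t)+V(t)\}=\mathcal E_m\ge\mathcal M_m.\tag{5}$$
Here $B$ measures the signal removed by the regularizer, and $V$ the noise that survives it. The following two theorems are proved in Section 5.

**Theorem 4.** *Let $m\ge m_0$, $t_m=m^{-2/(2+r)}$ and $C_q=4\cdot512^{1/b}$. For $t\ge t_m$,*
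$$B(t)+V(C_qt)\lesssim\sup_{\rho\in\mathcal P}\mathbb E\|f_t-f_\rho\|_K^2\lesssim B(t)+V(t/2).$$
*For $0<t<t_m$, the supremum is $\gtrsim B(t_m)+V(C_qt_m)$.*

Denote $\mathcal N(s)=\sum_j\min\{1,\lambda_j/s\}$ and $\mathcal N^{\mathbf x}(s)=\sum_i\min\{1,\lambda_i^{\mathbf x}/s\}$.

**Theorem 5.** *Let $\rho\in\mathcal P$, $\frac1m\le s\le t$, $0<\delta<1$ and $\ell=\log\frac5\delta$. Put $H=s^{2r}+(1+\mathcal N(s))h_t(s)^2$. With confidence $1-\delta$,*
$$\|f_t-f_\rho\|_K^2\lesssim\ell^{2/q}H,\qquad\|c_t\|_0\lesssim\ell^{2/q}H/h_t(s)^2.$$

**Example 1.** Let $\mathcal H_K$ be the Sobolev space of integer order $\tau>d/2$ on the unit ball of $\mathbb R^d$, with $\rho_X$ uniform, so that $\alpha=2\tau/d$. Under (1), the learning rate is $m^{-2\tau r/(4\tau r+2\tau+d)}$ for all $r>0$. The rate in [9, Example 1] is $m^{-(4\tau r-d)/(8\tau(1+r))}$ and requires $r>d/(4\tau)$.

## 3 Thresholding Properties of the Coefficients

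Put $\theta_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle$. When $\lambda_i^{\mathbf x}>0$, let $h_i=h_t(\lambda_i^{\mathbf x})$ and
$$S_i=\frac1{m\lambda_i^{\mathbf x}}\sum_ky_k\phi_i^{\mathbf x}(x_k)=\theta_i+e_i,$$
where
$$e_i=\frac{\sigma\xi_i}{\sqrt{m\lambda_i^{\mathbf x}}},\qquad\xi_i=\sum_k\frac{y_k-f_\rho(x_k)}\sigma\cdot\frac{\phi_i^{\mathbf x}(x_k)}{\sqrt{m\lambda_i^{\mathbf x}}}.$$
When $\lambda_i^{\mathbf x}=0$, the feature vanishes on the sample, so $c_{t,i}=0$. In that case set $h_i=\infty$ and $e_i=0$. Define
$$\Phi_t^2=\sum_i\min\{\theta_i^2,h_i^2\},\qquad\Xi_t^2=\sum_ie_i^2\,\mathbf 1\{|e_i|>h_i/4\}.$$

**Lemma 1.** *If $\lambda_i^{\mathbf x}>0$, then*
$$c_{t,i}S_i\ge0,\qquad|c_{t,i}-S_i|\le h_i,\qquad c_{t,i}=0\ \text{ when }|S_i|\le h_i/2.\tag{6}$$
*Moreover, for all $s>0$ and $t'\ge t$,*
$$\|f_t-f_\rho\|_K^2\le25(\Phi_t^2+\Xi_t^2),\qquad\|c_{t'}\|_0\le\#\{i:\lambda_i^{\mathbf x}>s\}+\frac{16(\Phi_t^2+\Xi_t^2)}{h_t(s)^2}.\tag{7}$$

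*Proof.* As in [8, 9], the identity
$$\frac1m\sum_k\phi_i^{\mathbf x}(x_k)\phi_l^{\mathbf x}(x_k)=\langle L_K^{\mathbf x}\phi_i^{\mathbf x},\phi_l^{\mathbf x}\rangle=\lambda_i^{\mathbf x}\delta_{il}\tag{8}$$
splits (2) into the problems of minimizing $\lambda_i^{\mathbf x}(c_i-S_i)^2+\gamma|c_i|^q$. So $w=c_{t,i}/h_i$ minimizes $(w-z)^2+|w|^q$, where $z=S_i/h_i$.

By symmetry let $z\ge0$. Then $0\le w\le z$. Comparison with the point $z$ gives $(z-w)^2\le z^q-w^q\le(z-w)^q$, so $z-w\le1$. If $w>0$, comparison with $0$ gives $2z\ge w+w^{q-1}>1$. This proves (6).

If $|e_i|>h_i/4$, then $|c_{t,i}-\theta_i|\le h_i+|e_i|\le5|e_i|$. If both $|e_i|$ and $|\theta_i|$ are at most $h_i/4$, then $c_{t,i}=0$. In the remaining case, $|c_{t,i}-\theta_i|\le5h_i/4\le5\min\{|\theta_i|,h_i\}$. Summing squares gives the first bound in (7).

Finally, if $\lambda_i^{\mathbf x}\le s$ and $c_{t',i}\ne0$, then $|S_i|>h_i/2$. So $|\theta_i|$ or $|e_i|$ exceeds $h_i/4$, and index $i$ contributes at least $h_t(s)^2/16$ to $\Phi_t^2+\Xi_t^2$. □

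The analysis in [9] takes $\gamma$ large enough to suppress all noise coordinates at once. We let some of them pass and estimate their total size. That growing thresholds can avoid logarithmic factors is known from wavelet estimation [6].

**Lemma 2.** *We have $\mathbb E(\Xi_t^2|\mathbf x)\le\frac{5\sigma^2}m\sum_i\psi_t(\lambda_i^{\mathbf x})$. For $\ell\ge1$, with confidence $1-2e^{-\ell}$,*
$$\Xi_t^2\le\frac{A\sigma^2}{mt}\big(\mathcal N^{\mathbf x}(t)+\ell^{2/q}\big),\qquad A=9(2/b)^{6/b}.$$

*Proof.* Condition on $\mathbf x$ and consider only indices with $\lambda_i^{\mathbf x}>0$. By (1) and (8), $\mathbb E\exp(\sum u_i\xi_i)\le\exp(\frac12\sum u_i^2)$ for all real $u_i$. As in [11], integrate this over independent $u_i\sim N(0,\frac12)$, $i\in I$, to get
$$\mathbb E\exp\Big(\frac14\sum_{i\in I}\xi_i^2\Big)\le2^{|I|/2}\quad\text{for every index set }I.\tag{9}$$
Let $z_i=(t/\lambda_i^{\mathbf x})^b$ and $J=\{i:\xi_i^2>8z_i\}$. Then $\Xi_t^2=\frac{\sigma^2}{mt}\sum_{i\in J}z_i^{1/b}\xi_i^2$. The first claim follows from (9) and $\xi_i^2\mathbf 1\{i\in J\}\le\frac8e\,e^{\xi_i^2/4-z_i}$.

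For the second, put $\nu=(2/b)^{2/b}\ge4$ and $N=\nu\mathcal N^{\mathbf x}(t)$. Since $\max\{1,y\}^{2/b}\le\nu e^y$ for $y\ge0$,
$$\sum_i\max\{1,z_i\}^{1/b}e^{-z_i}\le N.$$
Let $\Lambda=\ell+\log(1+2N)$. By (9), $\mathbb P(i\in J)\le\sqrt2e^{-2z_i}$. Hence $J$ contains an index with $z_i>\Lambda$ with probability at most $\sqrt2Ne^{-\Lambda}\le e^{-\ell}$.

Next set $w_i=\min\{1,z_i/\Lambda\}^{1/b}\le1$. By convexity,
$$\exp\big(\tfrac18w_i\xi_i^2\mathbf 1\{i\in J\}\big)\le1+w_ie^{\xi_i^2/4-z_i}.$$
We expand the product of these bounds as a sum over subsets, in the spirit of [1], and apply (9):
$$\mathbb E\exp\Big(\frac18\sum_{i\in J}w_i\xi_i^2\Big)\le\prod_i\big(1+\sqrt2w_ie^{-z_i}\big).$$
So $\sum_Jw_i\xi_i^2\le8\ell+12\sum_iw_ie^{-z_i}$ with confidence $1-e^{-\ell}$. Note that $1+1/b=2/q$. Outside the two exceptional events, multiplication by $\Lambda^{1/b}$ gives
$$\sum_{i\in J}z_i^{1/b}\xi_i^2\le8\Lambda^{2/q}+12N\le8\cdot2^{1/b}\big(\ell^{2/q}+\nu(1+2N)\big)+12N.$$
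As $2^{1/b}\le\nu/2$, this is at most $9\nu^3(\mathcal N^{\mathbf x}(t)+\ell^{2/q})$. □

## 4 Preliminary Analysis for Empirical Features

We first bound $\Theta(s)=\sum_{\lambda_i^{\mathbf x}\le s}\theta_i^2$. The argument is a weighted form of identity (19) in [9], and needs no gaps between eigenvalues. Note that $\|f_\rho\|_K\le R\lambda_1^r\lesssim1$ on $\mathcal P$.

**Lemma 3.** *For $\rho\in\mathcal P$ and $s>0$,*
$$\mathbb E\,\Theta(s)\lesssim\sum_{\lambda_j\le2s}\langle f_\rho,\phi_j\rangle^2+\frac{W(2s)}m.$$
*If $s\ge1/m$ and $\ell\ge1$, then with confidence $1-3e^{-\ell}$,*
$$\Theta(s)\lesssim s^{2r}+\ell^2\,\frac{1+\mathcal N(s)}{ms},\qquad\mathcal N^{\mathbf x}(s)\le2\mathcal N(s)+\kappa^2\ell.$$

*Proof.* Let $P$ be the orthogonal projection onto the features with $\lambda_i^{\mathbf x}\le s$. We have
$$\langle(L_K-L_K^{\mathbf x})\phi_j,\phi_i^{\mathbf x}\rangle=(\lambda_j-\lambda_i^{\mathbf x})\langle\phi_j,\phi_i^{\mathbf x}\rangle.$$
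Thus $\|P\phi_j\|_K\le2\lambda_j^{-1}\|(L_K-L_K^{\mathbf x})\phi_j\|_K$ when $\lambda_j>2s$. By the Schwarz inequality,
$$\Theta(s)\le2\sum_{\lambda_j\le2s}\langle f_\rho,\phi_j\rangle^2+8\|f_\rho\|_K^2Z^2,\qquad Z^2=\sum_{\lambda_j>2s}\frac{\|(L_K-L_K^{\mathbf x})\phi_j\|_K^2}{\lambda_j^2}.$$
Here $Z=\|\frac1m\sum_k\zeta(x_k)-\mathbb E\zeta\|$, where $\zeta(x)=(\lambda_j^{-1}\phi_j(x)K_x)_{\lambda_j>2s}$ takes values in a direct sum of copies of $\mathcal H_K$. Since $\sum_j\phi_j(x)^2\le\kappa^2$ and $\mathbb E\phi_j(x)^2=\lambda_j$, we have $\|\zeta\|\le\kappa^2/(2s)$ and $\mathbb E\|\zeta\|^2\le\kappa^2W(2s)$. Hence $\mathbb EZ^2\le\kappa^2W(2s)/m$, which proves the first claim.

The Bernstein inequality in Hilbert spaces [16, Lemma 2] states that, with confidence $1-2e^{-\ell}$,
$$Z\le\frac{2\ell\sup\|\zeta\|}m+\sqrt{\frac{2\ell\,\mathbb E\|\zeta\|^2}m}.$$
Together with $W(2s)\le\mathcal N(s)/s$ and $ms\ge1$, this gives the second bound for $\Theta(s)$.

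Finally, let $p=n(s)$ and $\chi(x)=K(x,x)-\sum_{j\le p}\phi_j(x)^2\in[0,\kappa^2]$, so that $\mathbb E\chi=\sum_{j>p}\lambda_j$. Ky Fan's inequality $\sum_{i\le p}\lambda_i^{\mathbf x}\ge\sum_{j\le p}\langle L_K^{\mathbf x}\phi_j,\phi_j\rangle$ yields
$$\mathcal N^{\mathbf x}(s)\le p+\frac1{ms}\sum_k\chi(x_k).$$
Since $\mathbb Ee^{\chi/\kappa^2}\le e^{2\mathbb E\chi/\kappa^2}$, we have $\sum_k\chi(x_k)\le2m\mathbb E\chi+\kappa^2\ell$ with confidence $1-e^{-\ell}$. The last bound follows. □

For individual eigenvalues we use a result originating in [14], as stated in [17, Lemma 6.1]. If $\frac{9\kappa^2}m\log\frac m\delta\le\mu\le\lambda_1$, then each of the inequalities
$$\tfrac12(L_K+\mu I)\preceq L_K^{\mathbf x}+\mu I\preceq\tfrac32(L_K+\mu I)$$
holds with confidence $1-\delta$. From now on let $\mu=(\log m)^2/m$. Take $\delta=m^{-3}/2$ and apply the min-max principle. For $m\ge m_0$ we obtain an event $\Omega$, determined by $\mathbf x$ and of probability at least $1-m^{-3}$, on which
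$$\lambda_i^{\mathbf x}\le2\max\{\lambda_i,2\mu\}\ \text{ for all }i,\qquad\lambda_i^{\mathbf x}\ge\lambda_i/4\ \text{ if }\lambda_i>2\mu.\tag{10}$$
The ratio $t_m/\mu$ grows at least like a positive power of $m$. We may therefore assume that for $m\ge m_0$,
$$(t_m/8\mu)^b\ge8m\mu\ge1,\qquad t_m^{-2}e^{-(t_m/4\mu)^b/2}\le1.\tag{11}$$

**Lemma 4.** *(a) If $u_i>0$, $\sum_iu_i\le\kappa^2$ and $0<s\le\infty$, then $\sum_{u_i\le s}\psi_t(u_i)\lesssim t^{-2}e^{-(t/s)^b/2}$.*

*(b) We have $\mathcal M_m\gtrsim1/m$. The number $s_m=(2\mathcal M_m)^{1/(2r)}$ satisfies $W(s_m)\le2m\mathcal M_m$. For $m\ge m_0$, every $\lambda_j>s_m$ exceeds $t_m$, and $B(t_m)\le4\mathcal M_m$.*

*Proof.* With $z=(t/u)^b$ we have $\psi_t(u)=ut^{-2}z^{2/b}e^{-z}\lesssim ut^{-2}e^{-z/2}$. This gives (a).

For (b), first note that $\mathcal M_m\ge\min\{\lambda_1^{2r},1/(m\lambda_1)\}$. Some $s$ satisfies $s^{2r}+W(s)/m\le2\mathcal M_m$. Then $s\le s_m$, so $W(s_m)\le2m\mathcal M_m$. Next, $W(s)\le\kappa^2/s^2$ for all $s$, which gives $\mathcal M_m\lesssim m^{-r/(1+r)}$. Each $\lambda_j>s_m$ therefore satisfies $\lambda_j\ge1/W(s_m)\gtrsim m^{-1/(1+r)}$, and exceeds $t_m$ for $m\ge m_0$. Consequently $B(t_m)\le s_m^{2r}+W(s_m)/m\le4\mathcal M_m$. □

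## 5 Error Analysis

Our lower bounds use functions $f_\omega=\sum_j\omega_ja_j\phi_j$, with finitely many nonzero $a_j$ and independent uniform signs $\omega_j=\pm1$. They are observed with independent $N(0,\sigma^2)$ noise. Fix $\eta=\min\{R^2,\sigma^2/6\}$.

**Lemma 5.** *Let $d_j>0$ and $Q=\inf_{s>0}\{s^{2r}+\sum_{\lambda_j>s}d_j\}$. The $a_j$ can be chosen so that $a_j^2\le\eta d_j$, $\sum_ja_j^2=\eta Q/2$, and every $f_\omega$ defines a measure in $\mathcal P$.*

*Proof.* Define $s$ by $s^{2r}=Q/2$. Then $\sum_{\lambda_j>s}d_j\ge Q/2$. On $\{j:\lambda_j>s\}$, take $a_j^2$ proportional to $d_j$ with sum $\eta Q/2$, and let $a_j=0$ elsewhere. Then $a_j^2\le\eta d_j$ and $\sum_ja_j^2\lambda_j^{-2r}\le\eta\le R^2$. □

**Lemma 6.** *We have $\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f_\rho\|_K^2\asymp\mathcal M_m$.*

*Proof.* The statistic $(m\lambda_j)^{-1}\sum_ky_k\phi_j(x_k)$ is unbiased for $\langle f_\rho,\phi_j\rangle$, with variance at most $(\sigma^2+\kappa^2\|f_\rho\|_K^2)/(m\lambda_j)$. Use it as the $j$th coefficient when $\lambda_j>s$, and use $0$ otherwise. The error is $\lesssim s^{2r}+W(s)/m$.

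The lower bound is Assouad's argument. Apply Lemma 5 with $d_j=1/(m\lambda_j)$. Two laws of $\mathbf z$ that differ only in $\omega_j$ have Kullback–Leibler divergence $2m\lambda_ja_j^2/\sigma^2\le1/3$. By Pinsker's inequality their total variation distance is at most $1/2$. So any estimate of $\omega_j$ is wrong with average probability at least $1/4$. The average squared error of $\hat f$ is then at least $\sum_ja_j^2/4=\eta\mathcal M_m/8$. □

*Proof of Theorem 4.* For the upper bound, by (7) it suffices to show that for $t\ge t_m$ and $\rho\in\mathcal P$,
$$\mathbb E(\Phi_t^2+\Xi_t^2)\lesssim B(t)+V(t/2).\tag{12}$$
Terms of order $1/m$ can be absorbed in the right-hand side, by (5) and Lemma 4(b).

*Step 1: upper bound for the noise.* On $\Omega$, (10) gives $\psi_t(\lambda_i^{\mathbf x})\le4\psi_{t/2}(\lambda_i)$ when $\lambda_i>2\mu$. The other empirical eigenvalues are at most $4\mu$, and contribute $\lesssim1$ to $\sum_i\psi_t(\lambda_i^{\mathbf x})$ by Lemma 4(a) and (11). Off $\Omega$, the whole sum is $\lesssim t^{-2}\le m^2$. Lemma 2 now gives $\mathbb E\Xi_t^2\lesssim V(t/2)+1/m$.

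*Step 2: upper bound for the signal.* Fix $s>0$, and let $p=n(s)$ and
$$Q_s=s^{2r}+\frac1m\sum_{j\le p}\frac{(t/\lambda_j)^b}{\lambda_j}.$$
If some $\lambda_j$ lies in $(s,8\mu]$, then $Q_s\ge1$ by (11), and $\Phi_t^2\le\|f_\rho\|_K^2\lesssim Q_s$.

Otherwise $\lambda_j>8\mu$ for all $j\le p$. Put $s'=2\max\{s,2\mu\}$. On $\Omega$, (10) gives
$$\Phi_t^2\le16\sum_{j\le p}h_t(\lambda_j)^2+\Theta(s').$$
Every $\lambda_j\le2s'$ is at most $4s$, so Lemma 3 yields $\mathbb E\Theta(s')\lesssim s^{2r}+W(s)/m$. Also $W(s)/m\le Q_s+V(t)$, because $z+e^{-z}\ge1$. Off $\Omega$ we use $\Phi_t^2\lesssim1$.

In both cases $\mathbb E\Phi_t^2\lesssim Q_s+V(t)+1/m$. Taking the infimum over $s$ proves (12).

*Step 3: lower bound for the noise.* Let $U(t)$ be the supremum in the theorem, for any $t>0$, and let $\bar t=\max\{t,t_m\}$. By Lemma 6, $U(t)\gtrsim\mathcal M_m\gtrsim1/m$.

Take $f_\rho=0$ with Gaussian noise. Given $\mathbf x$, each $\xi_i$ is standard normal. If $\xi_i^2\ge512(\bar t/\lambda_i^{\mathbf x})^b$, then $|e_i|\ge2h_i$, and (6) gives $|c_{t,i}|\ge|e_i|/2$. Integration over $[\sqrt y+1,\sqrt y+2]$ shows that $\mathbb E\,\xi_i^2\mathbf 1\{\xi_i^2\ge y\}\gtrsim e^{-y}$ for $y\ge0$. Using (10), we get
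$$U(t)\gtrsim\frac1m\,\mathbb E\sum_i\frac{\exp(-512(\bar t/\lambda_i^{\mathbf x})^b)}{\lambda_i^{\mathbf x}}\gtrsim\frac1m\sum_{\lambda_j>2\mu}\psi_{C_q\bar t}(\lambda_j).$$
The remaining part of $V(C_q\bar t)$ is $\lesssim1/m\lesssim U(t)$, by Lemma 4(a) and (11). Thus $U(t)\gtrsim V(C_q\bar t)$. Since $B(t_m)\le4\mathcal M_m\lesssim U(t)$, this settles the case $t<t_m$.

*Step 4: lower bound for the signal.* The regression function must be fixed before the empirical features are drawn, and these may be far from the $\phi_j$. Random signs overcome this difficulty.

Apply Lemma 5 with $d_j=(t/\lambda_j)^b/(m\lambda_j)$. Then $a_j^2\le h_t(\lambda_j)^2/768$ and $\sum_ja_j^2=\eta B(t)/2$. Let $A_{ij}=\langle\phi_i^{\mathbf x},\phi_j\rangle^2$, so that $\sum_iA_{ij}=1$ and $\sum_jA_{ij}\le1$. The law of $\mathbf x$ does not depend on $\omega$. For $f_\rho=f_\omega$ and fixed $\mathbf x$,
$$\mathbb E_\omega\theta_i^2=v_i:=\sum_ja_j^2A_{ij},\qquad\mathbb E_\omega\theta_i^4\le3v_i^2.\tag{13}$$
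Given $\mathbf x$ and $\omega$, we have $e_i\theta_i\le0$ with probability at least $1/2$. If in addition $|\theta_i|\le h_i/2$, then (6) gives $c_{t,i}\theta_i\le0$. Averaging over the signs and the noise, we obtain
$$\mathbb E\big((c_{t,i}-\theta_i)^2\,\big|\,\mathbf x\big)\ge\frac12\mathbb E_\omega\Big(\theta_i^2-\frac{4\theta_i^4}{h_i^2}\Big)\ge\frac{v_i}2\Big(1-\frac{12v_i}{h_i^2}\Big).\tag{14}$$

Let $v_i'$ be the part of $v_i$ coming from the indices $j$ with $4\lambda_j<\lambda_i^{\mathbf x}$. The other indices satisfy $h_t(\lambda_j)^2\le16h_i^2$, so $v_i-v_i'\le h_i^2/48$. If $v_i\le h_i^2/24$, the right-hand side of (14) is at least $v_i/4$. Otherwise $v_i\le2v_i'$. In either case the left-hand side is at least $(v_i-2v_i')/4$.

Finally, $\mathbb E\sum_i\lambda_i^{\mathbf x}A_{ij}=\mathbb E\langle L_K^{\mathbf x}\phi_j,\phi_j\rangle=\lambda_j$, and therefore
$$\mathbb E\sum_iv_i'\le\sum_ja_j^2\,\mathbb E\sum_i\frac{\lambda_i^{\mathbf x}A_{ij}}{4\lambda_j}=\frac14\sum_ja_j^2.$$
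Summing over $i$ gives $U(t)\ge\frac18\sum_ja_j^2=\eta B(t)/16$. The proof is complete. □

*Proof of Theorem 5.* The confidence bounds of Lemma 2 at $t$ and Lemma 3 at $s$ hold together with confidence $1-5e^{-\ell}=1-\delta$. We have $\#\{i:\lambda_i^{\mathbf x}>s\}\le\mathcal N^{\mathbf x}(s)$ and $1/(mt)\le1/(ms)\lesssim h_t(s)^2$. Hence
$$\Phi_t^2\le\Theta(s)+\mathcal N^{\mathbf x}(s)h_t(s)^2\lesssim\ell^2H,\tag{15}$$
and $\Xi_t^2\lesssim(\mathcal N^{\mathbf x}(s)+\ell^{2/q})h_t(s)^2\lesssim\ell^{2/q}H$. Both conclusions follow from (7). □

## 6 Achieving Both Sparsity and Exact Learning Rates

*Proof of Theorem 1.* (a) The minimax statement is Lemma 6. By (5), $B(t)+V(C_qt)\ge\mathcal E_m/C_q$ for every $t$. So Theorem 4 gives the lower bound for every $\gamma$.

Conversely, given $t_1>0$, take $t=2\max\{t_1,t_m\}$. By (12), (5) and $B(t_m)\le4\mathcal M_m$,
$$\mathbb E(\Phi_t^2+\Xi_t^2)\lesssim B(t_1)+V(t_1).\tag{16}$$
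Apply (7) and take the infimum over $t_1$.

(b) Let $p=n(s)\ge1$. Since $s^{2r}\ge2\mathcal E_m$, there are $s'$ and $t_0$ with
$$(s')^{2r}+\frac1m\sum_{\lambda_j>s'}\frac{(t_0/\lambda_j)^b}{\lambda_j}+V(t_0)\le s^{2r}.$$
Necessarily $s'\le s$. So the solution $t_1$ of $\frac1m\sum_{j\le p}\lambda_j^{-1}(t_1/\lambda_j)^b=s^{2r}$ satisfies $t_1\ge t_0$, and $B(t_1)+V(t_1)\le3s^{2r}$. With $t=2\max\{t_1,t_m\}$, the error bound follows from (16) and (7).

The equation for $t_1$ also gives $s^{2r}\lesssim p\,h_t(2\lambda_p)^2$. As $s\ge s_m$, Lemma 4(b) and (11) give $\lambda_p>t_m>2\mu$. By (10), at most $p$ empirical eigenvalues exceed $2\lambda_p$ on $\Omega$. Applying (7) at the level $2\lambda_p$, we obtain
$$\mathbb E\|c_t\|_0\le p+m^{-2}+\frac{16\,\mathbb E(\Phi_t^2+\Xi_t^2)}{h_t(2\lambda_p)^2}\lesssim p.$$

(c) We use a cube of functions, as in Kashin's lower bounds for sparse approximation [12]. We may assume $p=n(s)\ge1$. Take $a_j^2=a^2:=R^2s^{2r}/p$ for $j\le p$, and $a_j=0$ otherwise. Each $f_\omega$ then defines a measure in $\mathcal P$. For every $i$,
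$$(\hat c_i-\theta_i)^2+a^2\mathbf 1\{\hat c_i\ne0\}\ge\min\{\theta_i^2,a^2\}\ge\theta_i^2-\frac{\theta_i^4}{4a^2}.$$
By (13) and $v_i\le a^2$, the right-hand side has mean at least $v_i/4$ over $\omega$. Summing over $i$ and using the assumed error bound, we get
$$pa^2/8+a^2\sup_{\mathcal P}\mathbb E\|\hat c\|_0\ge pa^2/4.$$
This proves (c). □

*Proof of Theorem 2.* (a) Let $b<b'$. Given $s$ and $t$, choose $t'$ with $(t'/s)^{b'}=(t/s)^b$. Then $(t'/\lambda_j)^{b'}\le(t/\lambda_j)^b$ for $\lambda_j>s$, and the reverse holds for $\lambda_j\le s$. Since $z+e^{-z}$ increases and $e^{-z}$ decreases on $[0,\infty)$, $G(s)$ is nonincreasing in $b$. Hence $\mathcal E_m$ is nonincreasing in $q$.

For the upper bound, take $\Lambda=1+\frac2r\log m$, $t=s_m\Lambda^{1/b}$ and $s=s_m\Lambda^{1/(2r+b)}$. By Lemma 4(b),
$$B(t)\le s^{2r}+(t/s)^b\,W(s_m)/m\le4\Lambda^{\frac{2r}{2r+b}}\mathcal M_m.$$
Split $V(t)$ at $s_m$. By Lemma 4(a) and $s_m^{-2}\lesssim m^{1/r}$,
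$$V(t)\lesssim\frac{W(s_m)+s_m^{-2}e^{-\Lambda/2}}m\lesssim\mathcal M_m.$$
The claim follows from (5).

(b) If (4) holds, then $\mathcal E_m\le(Cs)^{2r}+CW(s)/m$ for all $s$. So $\mathcal E_m\le\max\{C^{2r},C\}\mathcal M_m$.

The function $G$ is nonincreasing, and it vanishes on $[\lambda_1,\infty)$ by Lemma 4(a). Hence, after enlarging $C$, it suffices to verify (4) for small $s$. Suppose $\mathcal E_m\le C_0\mathcal M_m$ for all $m$. For small $s$ we have $W(s)s^{-2r}\ge1$. Take $m=\lceil W(s)s^{-2r}\rceil$, so that $\mathcal M_m\le2s^{2r}$. Then some $s'$ satisfies $(s')^{2r}+G(s')/m\le3C_0s^{2r}$. It follows that
$$G\big((3C_0)^{1/(2r)}s\big)\le G(s')\le3C_0ms^{2r}\le6C_0W(s),$$
which gives (4).

If $W(s/2)\le C_1W(s)$ for small $s$, take $t=s$ in the definition of $G$ and split the eigenvalues below $s$ dyadically. This gives
$$G(s)\le\Big(2+\sum_{k\ge0}C_1^{k+1}e^{-2^{kb}}\Big)W(s)$$
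for small $s$, so (4) holds.

(c) In this part constants may depend on $\alpha_1,\alpha_2$. Fix $\alpha=(\alpha_1+\alpha_2)/2$ and write $\alpha/\alpha_2=1+2\epsilon$. Choose integers $n_k$, with $n_1$ large and $n_{k+1}>2N_k$, where
$$N_k=\lfloor n_k^{1+2\epsilon}\rfloor,\qquad\Lambda_k=(\log n_k)^{\frac1{2r+b}},\qquad u_k=n_k^{-\alpha}/\Lambda_k.$$
Set $\lambda_i=u_k$ for $n_k<i\le N_k$, and $\lambda_i=i^{-\alpha}$ otherwise. For large $n_1$,
$$\max\{N_k^{-\alpha},n_k^{-\alpha_1}\}\le u_k<n_k^{-\alpha}\le N_k^{-\alpha_2}.$$
So the sequence is nonincreasing and lies between $i^{-\alpha_1}$ and $i^{-\alpha_2}$. It is the eigenvalue sequence of the Mercer kernel $K(x,x')=2\sum_i\lambda_i\cos(\pi ix)\cos(\pi ix')$ on $[0,1]$ with Lebesgue measure.

Fix $k$, drop it from the notation, and let $m=\lceil n^{1+\alpha}u^{-2r}\rceil$. Then $\log m\asymp\log n$. Also $W(u)\le n^{1+\alpha}$, so $\mathcal M_m\le2u^{2r}$. It remains to show that for all $s,t>0$,
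$$s^{2r}+\frac1m\sum_{\lambda_j>s}\frac{(t/\lambda_j)^b}{\lambda_j}+V(t)\gtrsim(u\Lambda)^{2r}.$$

*Case 1: $s\ge u\Lambda$.* The first term suffices.

*Case 2: $s<u\Lambda$ and $(t/u)^b\ge\epsilon\log n$.* For $n/2<j\le n$ we have $\lambda_j>s$ and $\lambda_j\asymp n^{-\alpha}=u\Lambda$. The second term is then $\gtrsim m^{-1}n^{1+\alpha}\Lambda^{-b}\log n\asymp(u\Lambda)^{2r}$.

*Case 3: $(t/u)^b<\epsilon\log n$.* Here $V(t)\ge(N-n)n^{-\epsilon}/(mu)\gtrsim u^{2r}n^\epsilon\gtrsim(u\Lambda)^{2r}$.

The proof of Theorem 2 is complete. □

*Proof of Theorem 3.* In case (a) we have $\mathcal N(s)\lesssim s^{-1/\alpha}$. This follows by summation when $\alpha>1$, and from $\sum_j\lambda_j\le\kappa^2$ when $\alpha=1$. Take $s=k^{-\alpha}\ge1/m$ and write $\gamma=\gamma(t)$. Then $h_t(s)^2=128\sigma^2k^{-2\alpha r-1}$, and the condition $t\ge s$ is equivalent to $k\le k_*$. Theorem 5 applies with $H\lesssim k^{-2\alpha r}$.

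In case (b) we have $\gamma=\gamma(s)$ and $\mathcal N(s)\lesssim\log m$. Theorem 5 applies with $t=s$ and $H\lesssim s^{2r}$.

For (c) we use Lepskii's principle [13], which was developed for linear kernel methods in [3]. Let $T=\{2^j/m:0\le j\le\log_2m\}$, $\ell'=\ell+\log|T|$, and
$$\varepsilon(t)^2=\frac{A\sigma^2}{mt}\big(\mathcal N^{\mathbf x}(t)+(\ell')^{2/q}\big).$$
The function $\varepsilon$ is decreasing and satisfies $\varepsilon(t)\le2\varepsilon(2t)$. Set $\hat\gamma=\gamma(\hat t)$, where
$$\hat t=\max\big\{t\in T:\ \|f_t-f_{t'}\|_K\le15\,\varepsilon(t')\ \text{ for all }t'\in T,\ t'\le t\big\}.$$
By Lemma 2, with confidence $1-2\delta/5$ we have $\Xi_t\le\varepsilon(t)$ for all $t\in T$. We work on this event.

Let $t^\circ$ be the largest $t\in T$ with $\Phi_t\le\varepsilon(t)$, or $1/m$ if there is none. Since $\Phi_t$ is nondecreasing, (7) gives $\|f_{t^\circ}-f_{t'}\|_K\le10\sqrt2\,\varepsilon(t')$ for all $t'<t^\circ$ in $T$. Hence $\hat t\ge t^\circ$.

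Fix $s\in T$ and let $u=\min\{s,t^\circ\}\le\hat t$. Then $\Phi_u\le\Phi_s$. If $u<s$, then $u=t^\circ$ and $\varepsilon(u)\le2\varepsilon(2u)<2\Phi_{2u}\le2\Phi_s$. In all cases, therefore,
$$\Phi_u^2+\varepsilon(u)^2\le5F,\qquad F:=\Phi_s^2+\varepsilon(s)^2.$$
The definition of $\hat t$, together with (7) at the level $u$, gives
$$\|f_{\hat t}-f_\rho\|_K\le15\,\varepsilon(u)+\|f_u-f_\rho\|_K\lesssim\sqrt F,$$
$$\|c_{\hat t}\|_0\lesssim\mathcal N^{\mathbf x}(u)+muF\lesssim msF.$$
In the last step we used $\mathcal N^{\mathbf x}(u)\lesssim mu\,\varepsilon(u)^2$. By Lemma 3 and (15), with confidence $1-3\delta/5$,
$$F\lesssim\ell^{2/q}\Big(s^{2r}+\frac{\mathcal N(s)+(1+\log|T|)^{2/q}}{ms}\Big).$$
Choose $s\in T$ within a factor $2$ of $k_*^{-\alpha}$ in case (a), and of $(\frac{\log m}m)^{1/(2r+1)}$ in case (b). Since $(1+\log|T|)^{2/q}\lesssim\log m$, we get $F\lesssim\ell^{2/q}s^{2r}$ in both cases. Finally, $ms^{2r+1}$ has order $k_*$ in case (a) and order $\log m$ in case (b). □

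## 7 Further Remarks and Discussion

We have shown that the eigenvalues of $L_K$ determine the order of the worst-case error of scheme (2). No information about the eigenfunctions is needed. The construction in Theorem 2(c) shows how optimality can fail. A large cluster of eigenvalues lies just below the useful ones. Suppressing its noise forces a large $\gamma$, which then removes part of the signal. The regularizer with $q=1$ separates the two groups best.

Our upper bounds cover bounded outputs, while the lower bounds use Gaussian noise, which (1) permits. Our sparsity bounds count the nonzero coefficients, whereas [9] also places them among the leading indices. The numerical constants, including those in the rule for $\hat\gamma$, have not been optimized.

The rule in Theorem 3(c) gives a rigorous data-driven choice of $\gamma$, but it requires a bound for the noise level. Whether cross-validation, as suggested in [9], attains the same rates in $\mathcal H_K$ is not settled here. It would also be interesting to find exact rates for the $\ell^0$-penalty of [2] and for the concave regularizers of [8] that are not powers.

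## References

[1] L. Birgé, P. Massart, Gaussian model selection, J. Eur. Math. Soc. 3 (2001), 203-268.

[2] G. Blanchard, P. Massart, R. Vert, L. Zwald, Kernel projection machine: a new tool for pattern recognition, Proc. NIPS (2004), 1649-1656.

[3] G. Blanchard, P. Mathé, N. Mücke, Lepskii principle in supervised learning, arXiv:1905.10764 (2019).

[4] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018), 971-1013.

[5] G. Blanchard, N. Mücke, Kernel regression, minimax rates and effective dimensionality: beyond the regular case, arXiv:1611.03979 (2016).

[6] B. Delyon, A. Juditsky, On minimax wavelet estimators, Appl. Comput. Harmon. Anal. 3 (1996), 215-228.

[7] D.L. Donoho, R.C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (1990), 1416-1437.

[8] X. Guo, J. Fan, D.X. Zhou, Sparsity and error analysis of empirical feature-based regularization schemes, J. Mach. Learn. Res. 17(89) (2016), 1-34.

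[9] X. Guo, D.X. Zhou, An empirical feature-based learning algorithm producing sparse approximations, Appl. Comput. Harmon. Anal. 32 (2012), 389-400.

[10] Z.C. Guo, D.H. Xiang, X. Guo, D.X. Zhou, Thresholded spectral algorithms for sparse approximations, Anal. Appl. 15 (2017), 433-455.

[11] D. Hsu, S.M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no. 52.

[12] B.S. Kashin, Approximation properties of complete orthonormal systems, Trudy Mat. Inst. Steklov. 172 (1985), 187-191.

[13] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990), 454-466.

[14] A. Rudi, G.D. Canas, L. Rosasco, On the sample complexity of subspace learning, Proc. NIPS (2013).

[15] I. Silin, J. Fan, Canonical thresholding for non-sparse high-dimensional linear regression, Ann. Statist. 50 (2022), 460-486.

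[16] S. Smale, D.X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007), 153-172.

[17] N. Sterge, B. Sriperumbudur, L. Rosasco, A. Rudi, Gain with no pain: efficient kernel-PCA by Nyström sampling, Proc. AISTATS (2020), arXiv:1907.05226.
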